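# A Threshold-Free Proof of the Accrual Rate Theorem for the Missing Mass

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ohannessian and Dahleh proved that the accrual rates of a discrete distribution, when positive and finite, bracket the exponent at which the expected missing mass decays. They deduced conditions under which an estimator that ignores the data can attain a given polynomial order of bias. We give a simpler proof of the first theorem, and a short derivation of the second. The earlier argument splits the symbols at a probability threshold, which is chosen separately for the upper and the lower bound. Ours reads both bounds from one identity: the expected missing mass of $n$ samples is the mean of the accrual function at the smallest of $n$ uniform random numbers. Power bounds on the accrual function then transfer to the expected missing mass at every sample size, with no logarithmic loss.**

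## I. INTRODUCTION

Consider independent samples $X_1,X_2,\dots$ from a distribution $\mathbb{P}=(p_1,p_2,\dots)$ on a finite or countable alphabet.

**Definition.** The missing mass after $n\ge1$ samples is
$$M_n=\sum_i p_i\,\mathbf{1}\{i\notin\{X_1,\dots,X_n\}\}.$$

A symbol of mass $p$ goes unseen with probability $(1-p)^n$, so $\mathbf{E}[M_n]=\sum_i p_i(1-p_i)^n$. Our subject is the decay of this mean and its consequences for estimation.

### A. Performance Criteria

We use the two criteria of Ohannessian and Dahleh [1].

**Definition.** An estimator $\hat M_n$ has asymptotic bias of order $f(n)$ when $|\mathbf{E}[\hat M_n]-\mathbf{E}[M_n]|=O(f(n))$. It concentrates above $M_n$ when there are constants $a,b>0$ such that
$$\Pr\{\hat M_n<M_n-\epsilon\}<a\,e^{-b\epsilon^2n}\quad\text{for all } n\ge 1,\ \epsilon>0.$$

### B. Good-Turing and Trivial Estimators

The Good-Turing estimator $G_n$ is the number of symbols seen exactly once, divided by $n$. For every distribution it has bias of order $1/n$, as shown by Good [2], and it concentrates above $M_n$, as shown by McAllester and Schapire [3]. A *trivial* estimator is a deterministic sequence $\hat M_n$. The question raised in [1] is when such a sequence can offer the same guarantees as $G_n$.

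### C. Earlier Arguments

The answer in [1] rests on a theorem that bounds $\mathbf{E}[M_n]$ through the accrual function $F(x)$, the total mass of the symbols with probability at most $x$. Its proof splits the alphabet at a threshold to obtain
$$(1-x)^nF(x)\le \mathbf{E}[M_n]\le(1-y)^n+F(y). \tag{1}$$
It then finds $x$ by maximization, and picks $y$ to balance the two terms on the right.

The shortest version of this argument that we know is that of Decrouez, Grabchak and Paris [4, Appendix B]. Working with pure power laws, they take $x=1/n$ and $y$ proportional to $(\log n)/n$. They also obtain bounds free of logarithms, by a longer analysis of the number of symbols above a given mass. Bar-Lev, Löpker and Stadje [5, Theorem 3.1] prove a Laplace transform analogue for the case where the two rates coincide. They start from an integral representation, but also cut it at two different thresholds.

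### D. Overview of Results

We reprove Theorems 1 and 2 of [1] in full, without using (1). Let $U$ be the minimum of $n$ independent uniform variables on $(0,1)$. Then
$$\mathbf{E}[M_n]=\mathbf{E}[F(U)].$$
Since $U$ is of order $1/n$, comparing $F(x)$ with $x^s$ amounts to comparing $\mathbf{E}[M_n]$ with $n^{-s}$, from above and below at once. There is no threshold to choose and no error term to balance.

The ingredients are classical. The identity is a probabilistic form of the integration by parts used in Abelian theorems. See Gnedin, Hansen and Pitman [6], where $F$ appears as the distribution function of the structural distribution, and the appendix of Favaro and Naulet [7], where the same kernel represents the expected number of distinct symbols. Bounding such an integrand by powers is also familiar from regular variation. Our contribution is to observe that these two steps suffice for the theorem of [1].

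Section II recalls the accrual rates. Section III-A contains the entire proof of the rate theorem, Section III-B treats trivial estimators, and Section III-C compares the two methods. Section IV concludes.

## II. ACCRUAL FUNCTION AND POWER LAWS

**Definition** ([1])**.** The accrual function of $\mathbb{P}$, and its lower and upper accrual rates, are
$$F(x)=\sum_{p_i\le x}p_i,\qquad \underline\rho=\liminf_{x\to0}\frac{\log F(x)}{\log x},\qquad \overline\rho=\limsup_{x\to0}\frac{\log F(x)}{\log x}.$$

The ratio is read as $+\infty$ where $F(x)=0$, so the rates lie in $[0,\infty]$. For $s>0$ we also write
$$A_s=\inf_{0<x\le1}\frac{F(x)}{x^s},\qquad B_s=\sup_{0<x\le1}\frac{F(x)}{x^s}.$$

Three examples will be useful. If the support is finite, then $F$ vanishes near $0$ and both rates are infinite. For the geometric distribution $p_i=q(1-q)^{i-1}$ we have $F(p_i)=p_i/q$, and hence $B_1=1/q$.

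Finally, for $0<s<1$ let $\mathbb{P}_s$ be the power law $p_i=i^{-a}/\zeta(a)$ with $a=1/(1-s)$. Uniformly in $x\in(0,1]$, the first index $k$ with $p_k\le x$ is of order $x^{-1/a}$. Comparison with an integral shows that $\sum_{i\ge k}i^{-a}$ is of order $k^{1-a}$, that is, of order $x^s$. Thus $\mathbb{P}_s$ has $0<A_s\le B_s<\infty$, and both of its rates equal $s$.

## III. DEPENDENCE ON THE DISTRIBUTION

### A. Decay of $\mathbf{E}[M_n]$

One inequality gives both halves of the theorem.

**Lemma.** *For every distribution, every $s>0$ and every $n\ge1$,*
$$\frac{A_s}{1+s}\le n^s\,\mathbf{E}[M_n]\le\Gamma(1+s)\,B_s. \tag{2}$$

*Proof.* Let $U$ be the minimum of $n$ independent uniform variables on $(0,1)$, so that $\Pr\{U\ge p\}=(1-p)^n$ for $p\in[0,1]$. Exchanging expectation with a nonnegative sum gives
$$\mathbf{E}[M_n]=\sum_ip_i\Pr\{U\ge p_i\}=\mathbf{E}[F(U)]. \tag{3}$$
Hence $n^s\mathbf{E}[M_n]$ lies between $A_s\mathbf{E}[(nU)^s]$ and $B_s\mathbf{E}[(nU)^s]$. For $0\le t\le n$ we have $1-t\le(1-t/n)^n\le e^{-t}$, and the middle term is $\Pr\{nU>t\}$. So $nU$ is stochastically between a uniform variable on $(0,1)$ and a standard exponential. Their moments of order $s$ are $1/(1+s)$ and $\Gamma(1+s)$. □

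**Theorem 1.** *Let $\mathbb{P}$ be any distribution, and let $\alpha,\beta$ be real. If $\alpha>\overline\rho$, then $\mathbf{E}[M_n]\ge n^{-\alpha}$ for all large $n$. If $\beta<\underline\rho$, then $\mathbf{E}[M_n]\le n^{-\beta}$ for all large $n$.*

*In particular, if $0<\underline\rho\le\overline\rho<\infty$ and $\delta>0$, then for all large $n$,*
$$n^{-(\overline\rho+\delta)}\le\mathbf{E}[M_n]\le n^{-(\underline\rho-\delta)}.$$

*Proof.* Take $s\in(\overline\rho,\alpha)$. By the definition of $\overline\rho$, we have $F(x)/x^s\ge1$ on some interval $(0,x_0]$. On $[x_0,1]$ this ratio is at least $F(x_0)>0$. So $A_s>0$, and (2) gives $n^\alpha\mathbf{E}[M_n]\to\infty$.

For the upper bound we may assume $\beta>0$, since $M_n\le1$. Take $s\in(\beta,\underline\rho)$. Now $F(x)/x^s\le1$ on some interval $(0,x_0]$, and on $[x_0,1]$ the ratio is at most $x_0^{-s}$. So $B_s<\infty$, and (2) gives $n^\beta\mathbf{E}[M_n]\to0$. □

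The last assertion is Theorem 1 of [1]. The first two also allow rates equal to $0$ or $\infty$.

### B. Comparison with $G_n$

The next statement is Theorem 2 of [1]. For the converse we keep their idea of testing one sequence against two distributions, and use (2) to shorten the computation.

**Theorem 2.** *Fix $0<r<\infty$. The trivial estimator $\hat M_n=n^{-r}$ has asymptotic bias of order $n^{-r}$ under every distribution with $\underline\rho>r$. On the other hand, every trivial estimator fails to have asymptotic bias of order $n^{-r}$ under some distribution with $\overline\rho<r$.*

*Proof.* If $\underline\rho>r$, Theorem 1 gives $0\le\mathbf{E}[M_n]\le n^{-r}$ for large $n$, which proves the first claim.

For the second, take $0<s<t<\min(r,1)$. The power laws $\mathbb{P}_s$ and $\mathbb{P}_t$ both have $\overline\rho<r$. By (2), their expected missing masses are $\Theta(n^{-s})$ and $\Theta(n^{-t})$, so these differ by $\Theta(n^{-s})$. As $s<r$, no sequence is within $O(n^{-r})$ of both. □

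The case $r=1$ is the one relevant to the Good-Turing estimator.

**Corollary 1.** *Every trivial estimator fails to match the $O(1/n)$ bias of $G_n$ under some distribution with $\overline\rho<1$.*

In the positive direction, (2) lets us weaken the hypothesis $\underline\rho>1$ used in [1]. Here we need one outside result, due to McAllester and Ortiz [8]: for every distribution, every $n\ge 1$ and every $\epsilon>0$,
$$\Pr\{M_n>\mathbf{E}[M_n]+\epsilon\}\le e^{-n\epsilon^2}. \tag{4}$$

**Corollary 2.** *Suppose $\gamma=B_1$ is finite, as it is when $\underline\rho>1$ or when $\mathbb{P}$ is geometric. Then $\hat M_n=1/n$ has bias of order $1/n$ and concentrates above $M_n$, with constants depending only on $\gamma$.*

*Proof.* By (2), $\mathbf{E}[M_n]\le\gamma/n$, which gives the bias. For concentration we show that
$$\Pr\{M_n>\epsilon\}<e^{\gamma^2}e^{-n\epsilon^2/4}.$$
If $\epsilon\ge2\gamma/n$, then $\epsilon\ge\mathbf{E}[M_n]+\epsilon/2$, and (4) applies. Otherwise $n\epsilon^2/4<\gamma^2$, and the right side exceeds $1$. □

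### C. Remarks

The lemma cannot be recovered by tuning the threshold in the upper bound of (1). Suppose $0<A_s\le B_s<\infty$ and $n$ is large. If $y\le(s\log n)/(4n)$, then $(1-y)^n\ge e^{-2ny}\ge n^{-s/2}$. For any larger $y$, we have $F(y)\ge A_s\big((s\log n)/(4n)\big)^s$. The right side of (1) is therefore always at least of order $((\log n)/n)^s$, whereas (2) gives the true order $n^{-s}$.

For example, when $F(x)\le\gamma x$, the estimate $O((\log n)/n)$ noted in [1] becomes $\gamma/n$. The order $1/n$ in this case also follows from a theorem of Berend and Kontorovich [9], proved by dyadic decomposition.

The weaker hypothesis in Corollary 2 matters. Since $F(p_i)\ge p_i$, every distribution with infinite support has $\underline\rho\le1$. The condition $\underline\rho>1$ thus describes only finite supports, while $B_1<\infty$ does not.

Lastly, the boundary case $\underline\rho=r$ of Theorem 2 can be decided. The estimator $n^{-r}$ has bias of order $n^{-r}$ exactly when $\mathbf{E}[M_n]=O(n^{-r})$, and this holds exactly when $B_r<\infty$. Sufficiency is (2). For necessity, let $0<x\le1/2$ and $n=\lfloor1/(2x)\rfloor\ge1/(4x)$. Then (3) gives $\mathbf{E}[M_n]\ge F(x)\Pr\{U\ge x\}\ge F(x)/2$, and so $F(x)=O(x^r)$.

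## IV. CONCLUSION

We have derived the accrual rate theorem of Ohannessian and Dahleh, and their comparison of trivial estimators with the Good-Turing estimator, from the identity $\mathbf{E}[M_n]=\mathbf{E}[F(U)]$. The identity also explains the theorem. In expectation, the missing mass is exactly the mass lying below a random level $U$. The law of that level does not depend on $\mathbb{P}$, and its moment of each order $s>0$ is $\Theta(n^{-s})$. A power bound on the accrual function therefore reappears, with the same exponent, as a bound on the expected missing mass.
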